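# Coresets for Latent Feature Models — the Case of BP-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model explains each observation as the sum of a subset of $K$ features. It therefore has $2^K$ cluster centers, and clustering coresets give summaries of size exponential in $K$. We show when this can be avoided. For linearly independent features whose directions have condition number at most $\gamma$, every dataset has a coreset of size $\tilde{\mathcal O}(\gamma^2K^5/\epsilon^4)$ for all models with at most $K$ features, in any dimension. The hidden factors are logarithmic in the number of points $n$, in $1/\epsilon$, and in the scale of the data and noise relative to the feature penalty $\lambda$. The result covers both the BP-Means objective and the exact log-likelihood of the linear-Gaussian model with fixed isotropic noise. The exponent of $\gamma$ is optimal. For unrestricted BP-Means queries, we determine the optimal coreset size of every dataset in $\mathbb R^d$, up to factors polynomial in $d$, $1/\epsilon$ and the same logarithms. It is governed by a clustering problem in which $k$ centers cost $\lambda\sqrt k$, and it can be $\Omega(n/\log n)$ even when $\mathcal O(\log n)$ features fit the data exactly.

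## 1. Introduction

Bayesian nonparametric models let the data decide how much latent structure is needed. Two kinds of structure dominate the field. In a *clustering*, as in the Dirichlet process mixture, each observation belongs to one group. In a *feature allocation*, as in the Indian buffet process (Griffiths & Ghahramani, 2011), each observation may have any subset of the latent features. Inference on large datasets is expensive for both.

Bachem et al. (2015) proposed to scale such models with *coresets*, weighted subsets on which every model has nearly the same cost as on the full data. For DP-Means clustering they constructed coresets whose size is tied to the number of clusters in the data. They viewed this as a first step towards a wider class of nonparametric models.

Latent features are the natural test of this program. The counterpart of DP-Means is *BP-Means* (Broderick et al., 2013), which charges $\lambda$ per feature and measures the squared distance from each point to the nearest subset sum of the features. Here $K$ units of penalty buy $2^K$ centers. With a few dozen features there are more centers than data points, and bounds for clustering say nothing. The question is whether a coreset can be polynomial in the number of *features*.

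**Related Work.** To our knowledge, the only previous route to a multiplicative guarantee is to treat the model as $2^K$-Means or as a mixture of $2^K$ Gaussians (Lucic et al., 2018). Coresets for $k$-Means are now understood up to logarithmic factors and are at least linear in $k$ (Cohen-Addad et al., 2022; Hu et al., 2026), so this route is inherently exponential. The coresets used for binary matrix factorization are likewise exponential in the rank (Velingker et al., 2023). Other constructions measure the error against a reference cost, such as the variance of the data or the cost of an initial dictionary (Bachem et al., 2018; Feldman et al., 2013). This can far exceed the cost of a good model.

We use the sensitivity framework (Langberg & Schulman, 2010; Feldman & Langberg, 2011), the rings of Chen (2009) and the dimension reduction of Feldman et al. (2013). Our scores are computed by the random partition method of Musco et al. (2022), which builds on Clarkson et al. (2019). Linearizing a quadratic constraint such as $z^2=z$ is a classical device in source separation (van der Veen & Paulraj, 1996), and low-degree polynomials have been used to sparsify exact constraints (Jansen & Pieterse, 2019). Our first lower bound combines the usual encoding of equations as a subset sum (Karp, 1972) with a square-root table lookup, in the spirit of memorization results for neural networks (Vardi et al., 2022).

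**Our Contributions.** The answer depends on whether features can cancel one another. Specifically, we:

- construct coresets of size polynomial in the number of features and in their condition number $\gamma$, for arbitrary data, for both BP-Means and the exact likelihood with fixed isotropic noise,
- prove that the quadratic dependence on $\gamma$ is optimal up to logarithmic factors, and
- determine, for every dataset, the optimal coreset size for unrestricted BP-Means queries, up to factors polynomial in $d$, $1/\epsilon$ and logarithms.

## 2. Background

**BP-Means and the linear-Gaussian model** Let $\mathcal P$ be a multiset of $n$ points in $\mathbb R^d$, and fix $\lambda>0$ and $\tau\ge0$. A *query* $\theta=(A,\pi)$ consists of $K\ge1$ features $a_1,\dots,a_K\in\mathbb R^d$, which are the columns of $A$, and probabilities $\pi_1,\dots,\pi_K\in(0,1)$. We write $\pi(z)$ for the product of the Bernoulli laws on $\{0,1\}^K$, and $\Sigma(A)=\{Az: z\in\{0,1\}^K\}$ for the set of subset sums. The loss of a point is

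$$
f_\theta(p)=\begin{cases}\operatorname{dist}(p,\Sigma(A))^2 & \text{if }\tau=0,\\[2pt] -\tau\ln\sum_z \pi(z)\,e^{-\|p-Az\|^2/\tau} & \text{if }\tau>0.\end{cases}
$$

For a weighted set $\mathcal C$ and a function $g$, let $g(\mathcal C)=\sum_{(w,c)\in\mathcal C}w\,g(c)$. Points of $\mathcal P$ have weight one. The cost of a query is

$$\operatorname{cost}(\mathcal C,\theta)=f_\theta(\mathcal C)+\lambda K .$$

For $\tau=0$ this is the BP-Means objective, and $\pi$ plays no role. For $\tau=2\sigma^2$, the quantity $f_\theta(p)/\tau$ is the negative log-likelihood of $p=Az+\mathcal N(0,\sigma^2I)$ with $z\sim\pi$ summed out. Only the Gaussian normalizing constant, which does not depend on $\theta$, is omitted.

In both cases the Gibbs variational formula gives

$$
f_\theta(p)=\min_\nu\big\{\mathbb E_{z\sim\nu}\|p-Az\|^2+\tau\,\mathrm{KL}(\nu\|\pi)\big\}=\min_\nu\big\{\|p-m_\nu\|^2+c_\nu\big\}. \tag{1}
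$$

Here $\nu$ ranges over distributions on $\{0,1\}^K$, the mean $m_\nu=\mathbb E_\nu Az$ lies in $\operatorname{span}A$, and $c_\nu\ge0$. Hence $\sqrt{f_\theta}$ is 1-Lipschitz and $f_\theta(p)\ge\operatorname{dist}(p,\operatorname{span}A)^2$.

With $R=\max_{p\in\mathcal P}\|p\|$, the scale of an instance enters our bounds only through

$$L=\log_2\!\big(2n+n(R^2+\tau)/\lambda\big).$$

**Conditioning** A query is *$\gamma$-conditioned* if its features are nonzero and, for some $\beta>0$,

$$
\beta\sum_k u_k^2\|a_k\|^2\le\|Au\|^2\le\gamma^2\beta\sum_k u_k^2\|a_k\|^2\qquad\text{for all }u\in\mathbb R^K. \tag{2}
$$

This restricts the directions of the features but not their lengths, and it implies $K\le d$. Features with disjoint supports have $\gamma=1$. Under the usual isotropic Gaussian prior, $K\le d/4$ features have $\gamma=\mathcal O(1)$ with probability $1-2e^{-\Omega(d)}$, by standard singular value bounds.

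## 3. Coresets for BP-Means

We adapt the definition of Bachem et al. (2015).

**Definition 3.1.** A non-empty set $\mathcal C$ with positive weights is an *$\epsilon$-coreset* of $\mathcal P$ if every query $\theta$ satisfies

$$|\operatorname{cost}(\mathcal P,\theta)-\operatorname{cost}(\mathcal C,\theta)|\le\epsilon\operatorname{cost}(\mathcal P,\theta).$$

It is an *$(\epsilon,\bar k,\gamma)$-coreset* if this holds for all $\gamma$-conditioned queries with at most $\bar k$ features.

### 3.1. Optimal size for unrestricted queries

The optimal BP-Means solution always has $\mathcal O(dL)$ features, since that many suffice to write the data in binary to adequate precision. The size of a coreset is governed by a different quantity. Define

$$
\Psi=\min_{Q}\Big\{\frac1\lambda\sum_{p\in\mathcal P}\operatorname{dist}(p,Q)^2+\sqrt{|Q|}\Big\},
$$

where $Q$ ranges over finite non-empty subsets of $\mathbb R^d$. This is the DP-Means objective, divided by $\lambda$, with $|Q|$ replaced by its square root. Note that $1\le\Psi^2\le n$.

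**Theorem 3.2.** Let $\tau=0$ and $0<\epsilon\le1/2$. There are absolute constants $c_1,c_2>0$ such that for every $\mathcal P\subset\mathbb R^d$ and $\lambda>0$, the smallest size $m^*$ of an $\epsilon$-coreset satisfies

$$
c_1\frac{\Psi^2}{dL}-c_2\,dL\;\le\;m^*\;\le\;c_2\,\frac{dL\,\Psi^2}{\epsilon^4}.
$$

The upper bound is attained by a weighted subset of $\mathcal P$. The lower bound holds for arbitrary weighted sets.

*Proof sketch.* About $\sqrt{m\,dL}$ features can memorize any $m$ points while keeping all other nonzero subset sums far away. A query that memorizes a coreset is cheap on the coreset and must therefore be cheap on $\mathcal P$. So the coreset is itself a good set of cluster centers, which bounds $\Psi$. Conversely, we cut a clustering attaining $\Psi$ into small cells and keep one random point per cell. A union bound handles queries with few features, and the penalty absorbs the error for the others. The full proof is in the Appendix.

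For example, let $\mathcal P=\{M,2M,\dots,nM\}\subset\mathbb R$ with $M^2=\lambda n$ and $n\ge4$. Then $\lceil\log_2(n+1)\rceil$ features fit the data exactly. Yet $\Psi^2=n$, so every coreset has $\Omega(n/\log n)$ points.

For a regular grid in $[0,1]^d$ with $\lambda=1$ and fixed $d$ and $\epsilon$, the $k$-Means cost is of order $nk^{-2/d}$ until $k$ is comparable to $n$. The optimal coreset size is thus $n^{\min\{1,\,2d/(d+4)\}}$ up to logarithmic factors, which is nearly linear for $d\ge4$.

### 3.2. Polynomial-size coresets using a quadratic lift

The memorizing queries rely on long features that cancel. Conditioning rules this out, but a well-conditioned query still has $2^K$ centers. The usual construction starts from a rough clustering and samples from every cluster, so it remains exponential.

Our construction does not cluster the data. If the features are independent, the coefficient $t_k(p)$ of $a_k$ in $p$ is a linear function of $p$. A point in the span of the features is a subset sum exactly when all the quadratics $t_k(p)(t_k(p)-1)$ vanish. This suggests sampling the points that quadratic polynomials can single out. The construction has three steps.

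**Step 1** Let $V$ be the span of the top $\bar k$ right singular vectors of the uncentered $n\times d$ data matrix. Let $\hat p$ be the projection of $p$ onto $V$ and put $T=\sum_p\|p-\hat p\|^2$. Lift $\hat p$ to the vector of its $D=\binom{\bar k+2}{2}$ monomials of degree at most two.

**Step 2** Score the points with Algorithm 1. The *leverage* of $p$ in a group $G\ni p$ is the usual leverage score of its lifted vector. Equivalently, it is the maximum of $h(\hat p)^2/\sum_{x\in G}h(\hat x)^2$ over real polynomials $h$ of degree at most two with $h(\hat p)\ne0$.

**Step 3** Sample the coreset with Algorithm 2.

> **Algorithm 1** Quadratic scores
>
> **Require:** lifted points of $\mathcal P$
> 1. Set $s(p)\leftarrow1/n$ for all $p$.
> 2. For each $t\in\{2,4,8,\dots\}$ with $t\le8n$:
>    - Run $\lceil8\ln(100n)\rceil$ trials. In each, assign the points independently and uniformly to $t$ groups, and flag those with leverage at least $1/2$ in their group.
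>    - Add $8/t$ to $s(p)$ for each $p$ flagged in at least half of the trials.
> 3. Return the scores $s(p)$ and their sum $S$.

> **Algorithm 2** Importance sampling
>
> **Require:** $\mathcal P$, scores $s(p)$, sample size $m$
> 1. Set $q(p)\leftarrow\frac12\big(s(p)/S+\|p-\hat p\|^2/T\big)$. If $T=0$, replace the second term in the parentheses by $1/n$.
> 2. Return $m$ independent draws from $q$, giving each draw $p$ the weight $1/(m\,q(p))$.

The distribution $q$ does not depend on $\gamma$, $\tau$ or $\lambda$, and the construction never evaluates a loss $f_\theta$.

### 3.3. Analysis

Our main result holds for every dataset.

**Theorem 3.3.** Let $0<\epsilon\le1/2$, $\gamma\ge1$, $\tau\ge0$ and $1\le\bar k\le d$, and put $r=\min\{d,\bar k/\epsilon^2\}$. There is an absolute constant $c_0$ such that, if

$$
m\ \ge\ c_0\,\frac{\gamma^2\,\bar k^3\,r\,\big(\bar k+L+\log\frac1\epsilon\big)\log(2n)}{\epsilon^2},
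$$

then Algorithms 1 and 2 return an $(\epsilon,\bar k,\gamma)$-coreset with probability at least $0.9$. Computing $q$ takes one singular value decomposition and $\mathcal O(n\bar k^4\log^2(2n))$ further arithmetic operations.

*Proof sketch.* Up to a factor $3\gamma^2$, the loss is a sum of one-dimensional losses with two wells each. Such a loss can single out a point only if some quadratic polynomial does. This bounds the total sensitivity by $\mathcal O(\gamma^2\bar k^2\log(2n))$. We then reduce the dimension to $\mathcal O(r)$ and take a union bound over a finite set of representative queries.

The size is $\tilde{\mathcal O}(\gamma^2\bar k^5/\epsilon^4)$ in any dimension. The choice $\bar k=d$ covers all $\gamma$-conditioned queries, so the number of features need not be known. Any available solution may allow a smaller choice.

**Corollary 3.4.** Suppose some $\gamma$-conditioned query has cost $U$ on $\mathcal P$, and let $\mathcal C$ be an $(\epsilon,\bar k,\gamma)$-coreset with $\bar k=\min\{d,\lfloor U/\lambda\rfloor\}$. Let $\hat\theta$ be an $\alpha$-approximate minimizer on $\mathcal C$ among $\gamma$-conditioned queries with at most $\bar k$ features. Then $\hat\theta$ is an $\alpha\frac{1+\epsilon}{1-\epsilon}$-approximate minimizer on $\mathcal P$ among all $\gamma$-conditioned queries.

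*Proof.* A $\gamma$-conditioned query with more than $\bar k$ features costs more than $U$. For any other $\gamma$-conditioned $\theta$, we have $(1-\epsilon)\operatorname{cost}(\mathcal P,\hat\theta)\le\alpha\operatorname{cost}(\mathcal C,\theta)\le\alpha(1+\epsilon)\operatorname{cost}(\mathcal P,\theta)$. □

The factor $\gamma^2\bar k^2$ in the total sensitivity is necessary up to logarithms.

**Theorem 3.5.** There is a constant $\gamma_0$ with the following property. For all $\lambda>0$, $\tau\ge0$ and $\gamma_0\le\gamma\le2^{\bar k/20}$, there is a set $\mathcal P\subset\mathbb R^{2\bar k}$ of

$$n=\Theta\big(\gamma^2\bar k^2/\log^2\gamma\big)$$

points such that every weighted subset that is a $(\frac12,\bar k,\gamma)$-coreset contains all of $\mathcal P$. If $\tau\le\lambda$, this instance has $L=\mathcal O(\log(\gamma\bar k))$.

Taking $\gamma=2^{\bar k/20}$ rules out every bound of the form $\gamma^{2-\eta}\operatorname{poly}(\bar k,d,L,1/\epsilon)$ with $\eta>0$. It also shows that linear independence alone does not give polynomial coresets.

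## 4. Conclusion

The coreset approach extends from nonparametric clustering to latent feature models, including their exact likelihood, when the features are well conditioned. The price of poor conditioning is quadratic. With no restriction, the size of a BP-Means coreset is determined by a clustering problem and can be exponential in the size of the optimal model.

Several questions remain. The optimal exponent of $\bar k$ lies between 2 and 5. Our guarantee is multiplicative in the penalized negative log-likelihood and does not imply closeness of posteriors in total variation. Finally, a coreset reduces the number of points but not the cost of inferring the features of one point, and we have not evaluated the method experimentally.

## 5. Appendix

We begin with a counting lemma used by both upper bounds. We then prove Theorem 3.2, bound the sensitivities, and prove Theorems 3.3 and 3.5. All implied constants are absolute.

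### 5.1. Counting queries

We use the following fact (Warren, 1968; Pollack & Roy, 1993): $N$ real polynomials of degree at most two in $v$ variables realize at most $(\mathcal O(N))^v$ sign vectors in $\{-,0,+\}^N$.

**Lemma 5.1.** Let $X$ be a set of at most $n$ points in a subspace $W$ of dimension $w\ge1$. Let $\Theta$ be any set of queries that have $K$ features, all in $W$, and satisfy $f_\theta\le B$ on $X$. For every $\eta>0$ there is $\Theta'\subseteq\Theta$ with

$$\ln|\Theta'|=\mathcal O\Big(Kw\big[K+\ln(2n)+\ln\big(2+\tfrac{B+\tau}{\eta}\big)\big]\Big)$$

such that each $\theta\in\Theta$ has a representative $\theta'\in\Theta'$ with $|f_\theta-f_{\theta'}|\le2\eta$ on $X$.

*Proof.* Put $E_z(x)=\|x-Az\|^2-\tau\ln\pi(z)\ge0$. This is a polynomial of degree two in $K(w+2)$ variables: the coordinates of the features and the numbers $\tau\ln\pi_k$ and $\tau\ln(1-\pi_k)$. The loss equals $-\tau\ln\sum_ze^{-E_z/\tau}$, or $\min_zE_z$ if $\tau=0$.

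Let $B'=B+\tau(K+\tau/\eta)$, and define $\tilde f_\theta$ by replacing each $E_z$ with $\min\{E_z,B'\}$. If $\tau=0$, then $\tilde f_\theta=f_\theta$ on $X$. If $\tau>0$, then on $X$

$$e^{-f_\theta/\tau}\le e^{-\tilde f_\theta/\tau}\le e^{-f_\theta/\tau}+2^Ke^{-B'/\tau}\le e^{-f_\theta/\tau}(1+\eta/\tau).$$

In both cases $0\le f_\theta-\tilde f_\theta\le\eta$.

Classify the queries by the signs of $E_z(x)-j\eta$ for all $x\in X$, all $z$, and integers $0\le j\le\lceil B'/\eta\rceil$. Keep one query of $\Theta$ from each class. Within a class the capped values $\min\{E_z(x),B'\}$ differ by at most $\eta$, and hence so do the values $\tilde f_\theta(x)$. There are at most $n2^K(B'/\eta+2)$ polynomials, which gives the bound. □

### 5.2. Proof of Theorem 3.2

In this section $\tau=0$, and we identify a query with its features.

**Lemma 5.2.** Let $A_0$ have $b$ features and let $Q\subseteq\Sigma(A_0)$ with $1\le|Q|\le m$. For every $\rho>0$ there is a query $A_1$ with at most $6\sqrt{mb}+7b$ features such that $Q\cup\{0\}\subseteq\Sigma(A_1)$ and every other point of $\Sigma(A_1)$ has norm greater than $\rho$.

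*Proof.* Let $g_1,\dots,g_b$ be the features of $A_0$. Arrange the points of $Q$, with repetitions, in a table with $J=\lceil\sqrt{m/b}\rceil$ columns and $I=\lceil m/J\rceil$ rows. Write entry $(i,j)$ as $\sum_lc_{ijl}g_l$ with $c_{ijl}\in\{0,1\}$.

Introduce binary variables $o,u_i,v_j,y_{jl},y'_{jl},x_{jl},x'_{jl}$. Their number is

$$1+I+J(1+4b)\le6\sqrt{mb}+7b .$$

Impose the homogeneous equations

$$
\sum_iu_i=\sum_jv_j=o,\qquad y_{jl}+y'_{jl}=\sum_ic_{ijl}u_i,\qquad y_{jl}+x_{jl}=v_j,\qquad y'_{jl}+x'_{jl}=o-v_j .
$$

If $o=0$, all variables vanish. If $o=1$, then $u$ and $v$ select a row $i$ and a column $j$, and each such selection extends to a unique solution. In it, $y_{jl}=c_{ijl}$ in the selected column and $y=0$ in all other columns. So the linear map $Uz=\sum_{j,l}y_{jl}g_l$, where $z$ collects all variables, sends the binary solutions onto $Q\cup\{0\}$.

Write the equations as $Hz=0$. Choose a vector $\xi$ that is not orthogonal to any of the finitely many nonzero vectors $Hz$ with $z$ binary. For a unit vector $e\in\mathbb R^d$, define

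$$A_1z=Uz+M\langle\xi,Hz\rangle\,e .$$

This equals $Uz$ on solutions. On all other binary $z$ it has norm greater than $\rho$ once $M$ is large enough. □

**Lower bound.** Take orthonormal vectors $e_1,\dots,e_{d'}$ whose span contains $\mathcal P$, with $1\le d'\le\min\{d,n\}$. Put $\delta=\sqrt{\lambda/(nd')}$ and $\ell=\lceil\log_2(2+2R/\delta)\rceil=\mathcal O(L)$. Let $A_0$ consist of $-R\sum_ie_i$ and the vectors $2^j\delta e_i$ for $0\le j<\ell$ and all $i$.

This query has $b=d'\ell+1=\mathcal O(dL)$ features. It approximates each of the $d'$ coordinates of each data point to within $\delta$. Thus $\operatorname{cost}(\mathcal P,A_0)\le\lambda+\lambda b\le2\lambda b$.

Let $\mathcal C$ be an $\epsilon$-coreset with $m$ points. Then $f_{A_0}(\mathcal C)\le3\lambda b$. Let $Q$ contain a nearest point of $\Sigma(A_0)$ for each point of $\mathcal C$, and apply Lemma 5.2 with $\rho=2R$. Since $Q\subseteq\Sigma(A_1)$,

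$$\operatorname{cost}(\mathcal C,A_1)\le\lambda\big(6\sqrt{mb}+10b\big).$$

A vector of norm greater than $2R$ is farther from every data point than the origin is. Therefore

$$\sum_{p\in\mathcal P}\operatorname{dist}(p,Q\cup\{0\})^2\le\operatorname{cost}(\mathcal P,A_1)\le2\operatorname{cost}(\mathcal C,A_1).$$

It follows that $\Psi\le12\sqrt{mb}+20b+\sqrt{m+1}\le14\sqrt{mb}+20b$. Squaring gives $m\ge\Psi^2/(392b)-3b$, which is the claimed bound.

**Upper bound.** Let $Q$ attain $\Psi$. Then $|Q|\le\Psi^2$, and its quantization error is at most $\lambda\Psi$. For a small constant $c>0$, put

$$K_0=\frac{24\Psi}{\epsilon^2},\qquad \mu=\frac{c\,\epsilon^2\lambda}{d(K_0+L)} .$$

*Cells.* Consider a cluster of $Q$ whose points have mean squared distance $v$ to their center. Ring $0$ contains its points at squared distance at most $v$. Ring $j\ge1$ contains those at squared distance in $(2^{j-1}v,2^jv]$. Each cluster has at most $2L$ non-empty rings, and ring $j$ has squared diameter at most $\Delta=4\cdot2^jv$. The sum of $|\text{ring}|\cdot\Delta$ over all rings of all clusters is at most $12\lambda\Psi$.

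Split each ring into cells of size $\max\{1,\lfloor\mu/\Delta\rfloor\}$, allowing one smaller cell. If $\Delta=0$, keep the ring whole. A ring yields at most $1+2|\text{ring}|\Delta/\mu$ cells, so the total number of cells is at most

$$2L\Psi^2+24\lambda\Psi/\mu=\mathcal O(dL\Psi^2/\epsilon^4).$$

If cell $i$ has $n_i$ points and diameter $\delta_i$, then

$$n_i\delta_i^2\le\mu,\qquad \sum_in_i\delta_i^2\le12\lambda\Psi .$$

Let $\mathcal C$ contain one independent uniform point $c_i$ from each cell, with weight $n_i$. Its total weight is $n$.

*Queries with $K\ge K_0$.* Write $f$ for the loss. Since $\sqrt f$ is 1-Lipschitz, every $p$ in cell $i$ satisfies

$$|f(c_i)-f(p)|\le2\delta_i\sqrt{f(p)}+\delta_i^2\le\epsilon f(p)+2\delta_i^2/\epsilon .$$

Summing gives $|f(\mathcal C)-f(\mathcal P)|\le\epsilon f(\mathcal P)+\epsilon\lambda K_0$, whichever points were drawn.

*Queries with $K<K_0$.* Fix a query. Let $X_i=n_if(c_i)$ and $F_i=\mathbb EX_i$. The minimum of $f$ on cell $i$ is at most $F_i/n_i$. Hence $X_i$ ranges over an interval of length at most $2\sqrt{\mu F_i}+\mu$, and $X_i\le(\sqrt{F_i}+\sqrt\mu)^2$. We claim that

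$$\ln\mathbb E\,e^{t(X_i-F_i)}\le4t^2\mu F_i\qquad\text{for }|t|\le1/(4\mu).$$

If $F_i\ge\mu$, the interval has length at most $3\sqrt{\mu F_i}$ and Hoeffding's lemma applies. If $F_i<\mu$, then $0\le X_i\le4\mu$, and we use $e^y\le1+y+y^2$ for $|y|\le1$. Markov's inequality with $t=\pm\epsilon/(8\mu)$ now gives

$$
\Pr\Big[|f(\mathcal C)-f(\mathcal P)|>\tfrac\epsilon2f(\mathcal P)+\tfrac\epsilon4\lambda K\Big]\le2\exp\Big(-\frac{\epsilon^2\lambda K}{32\mu}\Big). \tag{3}
$$

Since $0\in\Sigma(A)$, all losses on $\mathcal P$ are at most $R^2$. Apply Lemma 5.1 with $B=R^2$ and $\eta=\epsilon\lambda/(32n)$. For each $K<K_0$ it gives $\exp(\mathcal O(Kd(K_0+L)))$ representatives. If $c$ is small enough, the probabilities (3), summed over all representatives and all $K$, total at most $0.1$.

Passing from a representative to a query changes $f(\mathcal P)$ and $f(\mathcal C)$ by at most $\epsilon\lambda/16$ each. So with probability at least $0.9$, the error of every query is at most $\epsilon(f(\mathcal P)+\lambda K)$. □

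### 5.3. Analysis of the quadratic scores

A *two-well function* is a function of the form

$$\varphi(x)=\min_{j\in\{0,1\}}\big\{(\ell(x)-b_j)^2+c_j\big\},$$

where $\ell$ is linear, $b_j\in\mathbb R$ and $c_j\ge0$.

**Lemma 5.3.** For every $\gamma$-conditioned query there is a finite sum $g$ of two-well functions with $g/3\le f_\theta\le\gamma^2g$ on $\mathbb R^d$.

*Proof.* Write $x=x^\perp+A\,t(x)$, where $x^\perp$ is orthogonal to the features and $t$ is linear. Then $\|x-Az\|^2=\|x^\perp\|^2+\|A(t(x)-z)\|^2$.

In the first expression of (1), replace the last term by $\beta\sum_k\|a_k\|^2(t_k(x)-z_k)^2$, and call the resulting minimum $g_0(x)$. By (2) and the non-negativity of all terms, $g_0\le f_\theta\le\gamma^2g_0$. The new expression is separable and $\pi$ is a product law, so $g_0=\|x^\perp\|^2+\sum_kg_k$, where

$$
g_k=\min_{y\in[0,1]}\big\{(u-ya)^2+\psi(y)\big\},\qquad \psi(y)=y(1-y)a^2+\tau\,\mathrm{KL}(y\|\pi_k).
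$$

Here $a=\sqrt\beta\,\|a_k\|$, $u=a\,t_k(x)$, and $y$ stands for $\Pr_\nu[z_k=1]$.

Let $y_0$ minimize $\psi$ on $[0,\frac12]$. On this interval $y^2a^2\le\psi(y)$, so

$$(y-y_0)^2a^2\le\max\{\psi(y),\psi(y_0)\}=\psi(y).$$

Consequently

$$(u-y_0a)^2+\psi(y_0)\le2(u-ya)^2+3\psi(y)\qquad\text{for }y\in[0,\tfrac12].$$

By symmetry the same holds on $[\frac12,1]$ with the minimizer $y_1$ of $\psi$ on that interval. Neither $y_0$ nor $y_1$ depends on $x$. Thus $\varphi_k=\min_j\{(u-y_ja)^2+\psi(y_j)\}$ is a two-well function with $g_k\le\varphi_k\le3g_k$.

Finally, $\|x^\perp\|^2$ is a sum of squares of linear functions, each of which is a two-well function. Take $g=\|x^\perp\|^2+\sum_k\varphi_k$. □

For $p\in\mathcal P$ define

$$N(p)=\inf_h\sum_{x\in\mathcal P}\min\{1,|h(\hat x)|^2\},$$

where $h$ ranges over polynomials on $V$ of degree at most two, with complex coefficients and $h(\hat p)=1$. Clearly $1\le N(p)\le n$.

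**Lemma 5.4.** Every two-well function satisfies $\varphi(\hat p)\le\frac{9}{N(p)}\sum_{x\in\mathcal P}\varphi(\hat x)$.

*Proof.* Assume $c_0\le c_1$. Put $u=\ell-b_0$ and $\omega=b_1-b_0+\mathrm i\sqrt{c_1-c_0}$. Then $\varphi=c_0+\rho^2$, where $\rho=\min\{|u|,|u-\omega|\}$. The constant $c_0$ satisfies the claimed inequality because $N(p)\le n$. It remains to treat $\rho^2$, and we may assume $\rho(\hat p)>0$.

The larger of $|u|$ and $|u-\omega|$ is at least $\max\{\rho,|\omega|/2\}$ and at most $\rho+|\omega|$. So the quadratic $h=u(u-\omega)$ satisfies

$$\tfrac13\rho(\rho+|\omega|)\le|h|\le\rho(\rho+|\omega|).$$

If $\rho(\hat x)\le\rho(\hat p)$, this gives $|h(\hat x)/h(\hat p)|\le3\rho(\hat x)/\rho(\hat p)$. Otherwise $\rho(\hat x)/\rho(\hat p)>1$. In either case

$$\min\{1,|h(\hat x)/h(\hat p)|^2\}\le9\rho(\hat x)^2/\rho(\hat p)^2 .$$

Summing over $x$ gives $N(p)\le9\sum_x\rho(\hat x)^2/\rho(\hat p)^2$. □

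The next lemma follows the argument of Musco et al. (2022).

**Lemma 5.5.** Algorithm 1 always returns $1\le S\le1+32D\log_2(8n)$. With probability at least $0.99$, $s(p)\ge1/N(p)$ for all $p$.

*Proof.* The leverages in a group sum to at most $D$, so a trial with $t$ groups flags at most $2Dt$ points. At most $4Dt$ points can be flagged in half of the trials. Each value of $t$ therefore adds at most $32D$ to $S$.

Fix $p$ and let $t$ be the power of two with $4N(p)<t\le8N(p)$. Choose $h$ with $h(\hat p)=1$ and $\sum_x\min\{1,|h(\hat x)|^2\}\le t/4$. In one trial, the sum of these truncated terms over the other members of the group of $p$ has expectation at most $1/4$. With probability at least $3/4$ it is below one, and then none of its terms is truncated.

In that event $\sum_{x\in G}|h(\hat x)|^2<2$ for the group $G$ of $p$. Applying the definition of leverage to the real and imaginary parts of $h$ shows that $p$ has leverage greater than $1/2$.

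By Hoeffding's inequality, $p$ is flagged in at least half of the trials except with probability $1/(100n)$. It then receives $s(p)\ge8/t\ge1/N(p)$. A union bound over $p$ finishes the proof. □

### 5.4. Proof of Theorem 3.3

Condition on the event of Lemma 5.5. Let $\delta$ be a sufficiently small constant multiple of $\epsilon$, and put

$$r'=\min\{d,\bar k+\lceil\bar k/\delta^2\rceil\}=\mathcal O(r).$$

Let $V'\supseteq V$ be the span of the top $r'$ right singular vectors. Write $p=p'+p''$ with $p'\in V'$ and $p''\perp V'$.

Throughout, $f$ is the loss of a $\gamma$-conditioned query with at most $\bar k$ features. Define $f'(p)=f(p')$ and $\Phi=f'(\mathcal P)+T$. By (1) and the Eckart–Young theorem, $T\le f(\mathcal P)$. The Lipschitz property gives $f'(\mathcal P)\le2f(\mathcal P)+2T$, so

$$\Phi\le5f(\mathcal P). \tag{4}$$

**Events that do not depend on the query.** We have $q(p)\ge1/(2Sn)$ and $2Tq(p)\ge\|p''\|^2$. Each of the following holds with probability at least $0.99$:

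$$\Big|\sum_{\mathcal C}w-n\Big|\le\delta n, \tag{5}$$

$$\Big|\sum_{\mathcal C}w\|c''\|^2-\sum_{\mathcal P}\|p''\|^2\Big|\le\delta T, \tag{6}$$

$$\Big\|\sum_{\mathcal C}w\,c''c''^\top-\sum_{\mathcal P}p''p''^\top\Big\|_F\le\delta^2T/\sqrt{\bar k}. \tag{7}$$

Indeed, the expected squares of the left sides are at most $2Sn^2/m$, $2T^2/m$ and $2T^2/m$, and Markov's inequality applies. For (7) we need $m\ge200\bar k/\delta^4$. This holds if $r'<d$, since then $r=\bar k/\epsilon^2$. If $r'=d$, the left side of (7) is zero.

**A fixed query.** Lemmas 5.3 to 5.5 give

$$f(\hat p)\le27\gamma^2s(p)\sum_{x\in\mathcal P}f(\hat x)\le54\gamma^2s(p)\,\Phi .$$

The second step uses $f(\hat x)\le2f(x')+2\|x-\hat x\|^2$. Hence

$$f'(p)\le2\|p-\hat p\|^2+2f(\hat p)\le220\,\gamma^2S\,\Phi\,q(p).$$

So $f'(\mathcal C)$ is an average of $m$ independent variables in $[0,220\gamma^2S\Phi]$ with mean $f'(\mathcal P)\le\Phi$. By Bernstein's inequality,

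$$\Pr\big[|f'(\mathcal C)-f'(\mathcal P)|>\delta\Phi\big]\le2\exp\big(-\Omega(\delta^2m/(\gamma^2S))\big). \tag{8}$$

**All queries.** We show that, outside one more event of probability $0.01$, all queries satisfy

$$|f'(\mathcal C)-f'(\mathcal P)|=\mathcal O(\delta)(\Phi+\lambda). \tag{9}$$

If $f(0)>R^2/\delta^2$, then $(1-\delta)^2f(0)\le f'(p)\le(1+\delta)^2f(0)$ on $\mathcal P$, and (9) follows from (5).

The remaining queries satisfy $f'\le4R^2/\delta^2$ on $\mathcal P$. Fix a subspace $W\supseteq V'$ of dimension $\min\{d,r'+\bar k\}\le2r'$. An orthogonal map that fixes $V'$ pointwise moves the features of any query into $W$. It changes neither $f'$ nor the conditioning.

Apply Lemma 5.1 to these queries and the points $p'$, with $\eta=\delta\lambda/n$, for each $K\le\bar k$. The logarithm of the total number of representatives is

$$\mathcal O\big(\bar k\,r\,(\bar k+L+\log\tfrac1\epsilon)\big).$$

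Since $S=\mathcal O(\bar k^2\log(2n))$, our choice of $m$ ensures that with probability at least $0.99$ the event in (8) occurs for no representative. By (5), passing from a representative to a query changes $f'(\mathcal P)$, $f'(\mathcal C)$ and $\Phi$ by $\mathcal O(\delta\lambda)$. This proves (9).

**Undoing the projection.** Let $U$ be the projection of $\operatorname{span}A$ onto the orthogonal complement of $V'$, so that $\dim U\le\bar k$. Let $e(p)$ be the length of the projection of $p''$ onto $U$. For $y\in\operatorname{span}A$,

$$\|p-y\|^2=\|p'-y\|^2+\|p''\|^2-2\langle p'',y\rangle .$$

The component of $y$ orthogonal to $V'$ lies in $U$ and has length at most $\|p'-y\|$. Thus

$$2|\langle p'',y\rangle|\le2e(p)\|p'-y\|\le\delta\|p'-y\|^2+e(p)^2/\delta .$$

Taking $y=m_\nu$ in (1) and minimizing over $\nu$ gives

$$\big|f(p)-f'(p)-\|p''\|^2\big|\le\delta f'(p)+e(p)^2/\delta . \tag{10}$$

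If $r'=d$, then $e=0$. Otherwise, with $\sigma_i$ denoting the singular values of the data,

$$\sum_{\mathcal P}e(p)^2\le\bar k\,\sigma_{r'+1}^2\le\frac{\bar k\,T}{r'-\bar k}\le\delta^2T .$$

The projector onto $U$ has Frobenius norm at most $\sqrt{\bar k}$, so (7) gives $\sum_{\mathcal C}w\,e(c)^2\le2\delta^2T$.

Sum (10) over $\mathcal P$ and over $\mathcal C$, and use (6), (9) and (4). We obtain

$$|f(\mathcal C)-f(\mathcal P)|=\mathcal O(\delta)\,(f(\mathcal P)+\lambda),$$

which is at most $\epsilon\operatorname{cost}(\mathcal P,\theta)$ by the choice of $\delta$. The total failure probability is at most $0.05$.

Finally, Algorithm 1 runs $\mathcal O(\log^2(2n))$ trials, and the leverages of one trial take $\mathcal O(nD^2)$ operations. □

### 5.5. Proof of Theorem 3.5

Put $\ell=\lceil2\log_2\gamma\rceil$, $\delta=23\ell/\gamma$ and $N=\lfloor1/(8\delta^2)\rfloor$. For $\gamma_0$ large enough, $1\le N\le2^\ell\le\binom{2\ell}{\ell}$ and $3\ell+1\le\bar k/2$.

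**Data.** Take disjoint index sets $I$ and $J$ with $|I|=\bar k-3\ell-1$ and $|J|=2\ell$. Take orthonormal vectors $e_0$, $e_k$ for $k\in I\cup J$, and $e'_k$ for $k\in J$. There are at most $2\bar k$ of them. Fix a family $\mathcal H$ of $N$ subsets of $J$ of size $\ell$. Before scaling, the data points are

$$e_i+e_j+\sum_{k\in H}e_k,\qquad \{i,j\}\subseteq I,\ i\ne j,\ H\in\mathcal H .$$

Their number is $n=\binom{|I|}{2}N=\Theta(\gamma^2\bar k^2/\log^2\gamma)$.

**Queries.** For the point $x$ given by $\{i_0,j_0\}$ and $H_0$, let $\theta_x$ have all $\pi_k=1/2$ and the following $\bar k$ features:

- $b_0=-e_0$, and $b_k=-e_0+\delta e'_k$ for $k\in H_0$;
- $a_k=e_k-b_k$ for $k\in H_0$;
- $a_k=e_k+e_0$ for $k\in\{i_0,j_0\}$;
- $a_k=e_k$ for all other $k\in I\cup J$.

To check the conditioning, let $y=\sum u_ka_k+\sum v_kb_k$. Its coordinates are $u_k$ along $e_k$, $\delta(v_k-u_k)$ along $e'_k$ for $k\in H_0$, and

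$$u_{i_0}+u_{j_0}-v_0-\sum_{k\in H_0}(v_k-u_k)$$

along $e_0$. By Cauchy–Schwarz, $\|y\|^2\le8\ell\,\|(u,v)\|^2$. Conversely,

$$\|u\|\le\|y\|,\qquad\|(v_k)_{k\in H_0}\|\le2\|y\|/\delta,\qquad|v_0|\le4\sqrt\ell\,\|y\|/\delta,$$

so $\|(u,v)\|^2\le21\ell\|y\|^2/\delta^2$. All features have squared norm in $[1,3]$. Since $3\cdot8\ell\cdot21\ell/\delta^2\le\gamma^2$, the query is $\gamma$-conditioned.

**Distances.** Consider the data point given by $\{i,j\}$ and $H$. Add the features $a_k$ for $k\in\{i,j\}\cup H$ and $b_k$ for $k\in H\cap H_0$. The result is the point plus $|\{i,j\}\cap\{i_0,j_0\}|\,e_0$. There are three cases.

1. If $\{i,j\}\ne\{i_0,j_0\}$, adding $b_0$ when needed represents the point exactly.
2. If $\{i,j\}=\{i_0,j_0\}$ and $H\ne H_0$, add $b_0$ and one $b_k$ with $k\in H_0\setminus H$. The squared error is $\delta^2$. There are fewer than $N$ such points.
3. The point $x$ itself has squared distance $d_x\ge1$ from the subset sums. A subset sum that differs from $x$ along some $e_k$ with $k\in I\cup J$ errs by at least one. Any other uses $\ell+2$ features with $e_0$-coordinate $+1$, and only $\ell+1$ features have $e_0$-coordinate $-1$.

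**Every point is needed.** Scale the data and the features by $M$, where $M^2=100\bar k(\lambda+n\tau)$. With all $\pi_k=1/2$, the loss of a point lies between its squared distance to the subset sums and that value plus $\tau\bar k$. Therefore

$$d_x\le\operatorname{cost}(\mathcal P,\theta_x)/M^2\le d_x+\tfrac18+\tfrac1{100}.$$

Let the weighted subset $\mathcal C$ be a $(\frac12,\bar k,\gamma)$-coreset. If it gives $x$ the weight $w$, then $wd_x\le\frac32(d_x+\frac18+\frac1{100})$. So all its weights are below two. If $\mathcal C$ omitted some point $x$, we would have

$$\operatorname{cost}(\mathcal C,\theta_x)/M^2\le2\big(\tfrac18+\tfrac1{100}\big)<\tfrac12\le\tfrac12\operatorname{cost}(\mathcal P,\theta_x)/M^2,$$

contradicting the coreset property. Finally, $R^2=(\ell+2)M^2$, so $L=\mathcal O(\log(\gamma\bar k))$ when $\tau\le\lambda$. □
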